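# Simulated Annealing under Constant Noise: An Exact Cooling Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Simulated Annealing on finite connected graphs when the cost evaluations carry independent, identically distributed noise that is never reduced. In each step, the proposed solution is observed once and compared with the stored observation of the current solution. For a class of log-concave noise distributions that includes the normal ones, we determine exactly which monotone cooling schedules give convergence in probability to the global optimizers on every instance. For $\mathcal N(0,\sigma^2)$ noise and temperatures $c_k\sim\sigma/(r\sqrt{2\log k})$, this holds if and only if $r\le1$. For $1<r<2$, the algorithm concentrates on the minimizers of an explicit modified cost function, all of which may be suboptimal. For $r>2$, it eventually moves only to cheapest neighbors. In the worst case, no acceptance rule based on the same observed values has a better error exponent than the schedule with $r=1$.

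**Key words:** Simulated Annealing, noisy cost functions, cooling schedules, pseudo-marginal chains, phase transitions.

## 1 Introduction

Simulated Annealing, due to Kirkpatrick, Gelatt and Vecchi [16], is one of the few general search heuristics whose convergence is understood exactly. For the problem

$$\underset{i\in S}{\text{Minimize}}\quad f(i)$$

on a finite set $S$, a theorem of Hajek [14] identifies the cooling schedules that lead to a global optimizer. In stochastic optimization, however, the $k$th evaluation of the cost function returns only

$$\tilde f_k(i)=f(i)+\epsilon_k. \tag{1}$$

Throughout this article, the errors $\epsilon_0,\epsilon_1,\dots$ are independent and identically distributed. We feed these values into the ordinary algorithm, implemented so that the value of the current solution is stored:

```
procedure StoredValueSimAnn
begin
    i := i_start;  y := observe(i);
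    for k := 1, 2, ... do
    begin
        draw j uniformly from S_i;
        y' := observe(j);
        if random(0,1) < exp((y − y') / c_k) then
            begin i := j;  y := y' end
    end
end.
```

Here,

- $S_i$ is the set of neighbors of $i$ in a connected undirected graph;
- observe makes one evaluation according to (1);
- the temperatures $c_k>0$ are nonincreasing and tend to zero.

Gutjahr and Pflug [13] asked when convergence survives noise, for an algorithm that keeps information on two solutions only. In their version, both solutions are evaluated afresh in every step. They noted that this version cannot converge under normal noise of constant variance, and they proved convergence when the standard deviation is reduced like $k^{-\gamma}$ with $\gamma>1$. By averaging, this takes more than $k^2$ observations in step $k$.

We show that a single observation per step suffices if the value is stored, and we give a necessary and sufficient condition on the schedule. For $\mathcal N(0,\sigma^2)$ noise, our results are as follows.

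1. The algorithm converges in probability to the global optimizers on every instance if and only if, for each $\theta>1$ and all sufficiently small $c$, it spends at least $\exp(\sigma^2/2c^2)$ steps at temperatures in $[c/\theta,c]$ (Theorem 4.1).
2. The schedules $c_k\sim\sigma/(r\sqrt{2\log k})$ undergo two phase transitions (Theorem 4.2). For $r\le1$, the algorithm minimizes $f$. For $1<r<2$, it minimizes
$$f(i)+(r-1)\min_{j\in S_i}f(j),$$
so it may be at a wrong solution with probability tending to one, from every starting point. For $r>2$, it eventually moves only to cheapest neighbors.
3. For $r=1$, the error probability is at most $\exp(-(1-o(1))\,\delta\sqrt{2\log k}/\sigma)$, where $\delta$ is the gap between the two smallest cost values. In the worst case, no acceptance rule that sees only the observed values has a better exponent, even with unlimited memory (Theorem 5.1).

Earlier convergence results remove the effect of the noise in one of three ways. The first lets the variance tend to zero, as in [13], in Gelfand and Mitter [12], and in Bouttier and Gavra [8], who use batches of size $k^\alpha$ with any $\alpha>0$. The second keeps running averages for all solutions (see, e.g., Shah [19]). The third adapts the acceptance rule to a known noise distribution (Ceperley and Dewing [9]; Ball, Fink and Bowler [4]; Ball, Branke and Meisel [3]). The procedure above uses none of these devices.

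The idea of storing a noisy value is not new. That it leaves the Gibbs distribution intact at a *fixed* temperature is an instance of the pseudo-marginal principle of Beaumont [6] and Andrieu and Roberts [1], which has been combined with annealing in numerical work [18]. The benefit of not re-evaluating is also known for pure random search (see Devroye and Krzyżak [11]) and for evolutionary algorithms (Antipov and Doerr [2]). Our critical temperature is the freezing point of Derrida's random energy model [10] with $k$ energy levels. A second transition at half the freezing temperature is known in the physics literature for the model of Barrat and Mézard [5] (see Bertin [7]). These two models contain no underlying cost function. To our knowledge, the convergence criterion and the modified cost function are new.

## 2 The Undisturbed and the Disturbed Chain

An *instance* consists of a finite set $S$ with $|S|\ge2$, a function $f$ on $S$, and neighborhoods $S_i\subseteq S\setminus\{i\}$ that define a connected undirected graph. We normalize $\min f=0$ and write

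$$f_i=f(i),\qquad \hat f_i=\min_{j\in S_i}f_j,\qquad d_i=|S_i|,\qquad D=\max f,\qquad S_{opt}=\{i:f_i=0\}.$$

A neighbor $j$ of $i$ is *cheapest* if $f_j=\hat f_i$. A *schedule* is a positive nondecreasing sequence $\beta_k=1/c_k\to\infty$, and we put $\beta_0=\beta_1$. The solution after step $k$ is $X_k$, with $X_0$ arbitrary.

Without noise, Hajek's theorem [14] states that $P(X_k\in S_{opt})\to1$ if and only if $\sum_k\exp(-d^*\beta_k)=\infty$, where $d^*$ is the largest depth of a local minimum that is not global. We shall not use this theorem. With stored noisy values, the deepest traps are unusually favorable observations, and these determine the admissible speed of cooling.

**The noise.** Put $\xi_k=-\epsilon_k$. All lemmata and theorems below assume that $\xi_k$ has a density $g=e^{-V}$, where $V:\mathbb R\to\mathbb R$ is strictly convex and continuously differentiable, and that $h=V'$ satisfies

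$$\frac{h(z+1)}{h(z)}\to1,\qquad \frac{h(z)}{\log z}\to\infty\qquad(z\to\infty). \tag{2}$$

This covers all densities proportional to $\exp(-|z/a|^p)$ with $p>1$. For $b\ge0$, define

$$T(b)=1/g(h^{-1}(b)).$$

Let $\beta^*$ be the inverse of this increasing function, with $\beta^*(t)=0$ for $t\le T(0)$. For $\mathcal N(0,\sigma^2)$ noise,

$$T(b)=\sqrt{2\pi}\,\sigma\, e^{\sigma^2b^2/2},\qquad \beta^*(t)\sim\sqrt{2\log t}\,/\sigma .$$

Convexity gives

$$g(z+x)\le g(z)\,e^{-xh(z)}\qquad(z,x\in\mathbb R). \tag{3}$$

For large $z$, the tail $G(z)=P(\xi_0>z)$ lies between $g(z)/(e\,h(z+1))$ and $g(z)/h(z)$. Hence, as $z\to\infty$ and uniformly for bounded $x$,

$$h(z+x)\sim h(z),\qquad g(z+x)=g(z)\,e^{-xh(z)+o(h(z))},\qquad G(z+x)=g(z)\,e^{-xh(z)+o(h(z))}. \tag{4}$$

Let $\omega(b)$ denote a quantity with $\omega(b)/b\to\infty$. For fixed $\theta>1$ and $b\to\infty$, (2) and (3) imply

$$h^{-1}(b)=e^{o(b)},\qquad h^{-1}(\theta b)-h^{-1}(b)\to\infty,\qquad T(\theta b)/T(b)=e^{\omega(b)}. \tag{5}$$

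In particular, $\beta^*(2t)\sim\beta^*(t)$. Also, $\sum_{n\ge1} e^{-ch(n)}<\infty$ for every $c>0$.

**The chain.** Let $Z_k$ be the negative of the stored value $y$ after step $k$. We call it the *score*. In step $k$, the proposal $j$ has score $z'=\xi_k-f_j$ and is accepted with probability $\min(1,e^{\beta_k(z'-Z_{k-1})})$. Thus

$$\xi_k-D\le Z_k\le\max(Z_{k-1},\xi_k). \tag{6}$$

The pairs $\zeta_k=(X_k,Z_k)$ form a Markov chain on $S\times\mathbb R$. Let $P_k$ be the kernel of step $k$, let $\rho_k$ be the law of $\zeta_k$, and let $R_k(i,z)$ be the probability that step $k$ is accepted when it starts from $(i,z)$. For a reference level $\ell$, define the finite measure

$$\mu_k^\ell(i,dz)=d_i\,g(z+f_i)\,e^{\beta_k(z-\ell)}\,dz. \tag{7}$$

For neighbors $i,j$ and points $x=(i,z)$, $x'=(j,z')$, we have

$$\mu_k^\ell(dx)\,P_k(x,dx')=\frac{e^{-\beta_k(\max(z,z')-\ell)}}{d_id_j}\;\mu_k^\ell(dx)\,\mu_k^\ell(dx'). \tag{8}$$

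So $P_k$ is reversible with respect to $\mu_k^\ell$, whose marginal on $S$ is proportional to $d_ie^{-\beta_kf_i}$.

Since $R_k(i,z)\le E\min(1,e^{\beta_1(\xi_0-z)})$, we can fix $\bar z\ge h^{-1}(0)$ such that $R_k(i,z)\le1/2$ for all $k$, all $i$ and all $z\ge\bar z$. We use the sets

$$F_\ell=S\times(-\infty,\ell],\qquad H(i,\ell)=\{i\}\times(-\infty,\ell],\qquad B(i,\ell)=\{i\}\times[\bar z,\ell].$$

Several proofs involve a large parameter $\kappa$. There, $u\lesssim v$ means $u\le e^{o(\kappa)}v$, and $u\approx v$ means that this holds in both directions. Error terms may depend on the instance, the noise distribution, the schedule and fixed parameters.

## 3 Convergence in the Case of Slow Cooling

A monotone schedule can be very irregular, and we shall not try to show that $\rho_k$ is close to equilibrium. Instead, we prove three lemmata that hold for every schedule. The first rests on the fact that, as $k$ grows, $\mu_k^\ell$ increases above level $\ell$ and decreases below it.

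**Lemma 3.1.** Fix $\ell$, and write $\mu_m=\mu_m^\ell$, $F=F_\ell$ and $s_{jm}=\rho_{m-1}(H(j,\ell))$.

(a) Let $A\ge1$ and $x_{jm}=\big(s_{jm}-A\mu_m(H(j,\ell))\big)^+$. Define measures on $F^c$ by $\nu_0=0$ and

$$\nu_m=\Big(\nu_{m-1}P_m+\sum_jx_{jm}P_m((j,\ell),\cdot)\Big)\Big|_{F^c}.$$

Then $\rho_k\le A\mu_k+\nu_k$ on $F^c$ for all $k$.

(b) Start the chain at time $m$ from a measure bounded by $A\mu_m$, where $A>0$. The chain can be killed in such a way that, for every $k>m$, the surviving law just before and just after step $k$ is at most $A\mu_k$, and the mass killed up to step $k$ is at most $A(\mu_m(F)-\mu_k(F))$. In particular, the unkilled chain has mass at most $A\mu_m(F)$ in $F$ at each time $k\ge m$.

(c) The density of $\rho_k$ satisfies $\rho_k(i,z)\le g(z+f_i)/G(z+f_i)$.

**Proof.** (a) A proposal leading from $F$ to $F^c$ is always accepted. For $C\subseteq F^c$, the value $P_m((j,z),C)$ is therefore the same for all $z\le\ell$, and

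$$\rho_m(C)=(\rho_{m-1}|_{F^c})P_m(C)+\sum_js_{jm}P_m((j,\ell),C).$$

The same decomposition applies to $\mu_m=\mu_mP_m$. On $F^c$ we have $\rho_0\le\mu_0$ and $\mu_{m-1}\le\mu_m$, so the claim follows by induction.

(b) Just before step $k$, let a chain with score $z$ survive with probability $\min(1,e^{(\beta_k-\beta_{k-1})(z-\ell)})$. This turns a law bounded by $A\mu_{k-1}$ into one bounded by $A\mu_k$, and it removes mass at most $A(\mu_{k-1}(F)-\mu_k(F))$. Step $k$ preserves the new bound, and the losses telescope.

(c) The function $u_k(i,z)=\rho_k(i,z)/g(z+f_i)$ satisfies

$$u_k(i,z)=u_{k-1}(i,z)(1-R_k(i,z))+\sum_{j\in S_i}\frac1{d_j}\int\rho_{k-1}(j,y)\min(1,e^{\beta_k(z-y)})\,dy .$$

As functions of $z$, $u_0$ is constant and $R_k$ is nonincreasing. Hence $u_k$ is nondecreasing in $z$, and $1\ge P(X_k=i,Z_k>z)\ge u_k(i,z)G(z+f_i)$. □

We record two consequences. Let $\ell$ be large and $b\ge\max(1,\beta_k)$. Integration over $[\ell-1/b,\ell]$ gives $\mu_m^\ell(H(j,\ell))\ge g(\ell+D)/(eb)$ for $m\le k$. Part (a), with all $x_{jm}=0$ for $m\le k$, therefore yields

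$$\rho_k\le\frac{eb}{g(\ell+D)}\,\mu_k^\ell\quad\text{on }F_\ell^c. \tag{9}$$

Take $\ell=h^{-1}(\theta b)$ with fixed $\theta>1$. By (3) and (4), $P(Z_k>\ell+x)\le e^{O(b)-(\theta-1)bx}$ for all $x\ge0$. We apply this with $\sqrt\theta$ and with $2$ in place of $\theta$, and use (5). Uniformly over all $k$ with $\beta_k\le b$, we obtain

$$P\big(Z_k>h^{-1}(\theta b)\big)\le e^{-\omega(b)},\qquad EZ_k\le e^{o(b)}. \tag{10}$$

The second lemma bounds the departure from local equilibrium, summed over the whole run. Entropy arguments for annealing go back to Holley and Stroock [15], and the square-root estimate in the proof is of the type used by Miclo [17].

**Lemma 3.2.** There are numbers $\Delta_m\ge0$ with $\sum_{m:\,\beta_m\le b}\Delta_m\le e^{o(b)}$ and the following property. Fix $\ell$, and write $\mu_m=\mu_m^\ell$ and $w_m(B)=\rho_{m-1}(B)/\mu_m(B)$. If $i,j$ are neighbors, and if $B\subseteq B(i,z)$ and $B'\subseteq H(j,z)$ have positive measure, then

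$$\Big(\sqrt{w_m(B)}-\sqrt{w_m(B')}\Big)^2\le\frac{2|S|^2\,e^{\beta_m(z-\ell)}}{\mu_m(B)\,\mu_m(B')}\;\Delta_m. \tag{11}$$

**Proof.** Let $w=d\rho_{m-1}/d\mu_m$. By reversibility, $d\rho_m/d\mu_m=P_mw$. Define

$$\Delta_m=\int w\log w\,d\mu_m-\int (P_mw)\log(P_mw)\,d\mu_m .$$

Let $I_m=E\log(u_m(\zeta_m)/d_{X_m})$, with $u_m$ as in the previous proof. The recursion there shows $u_m\le m+1$, so $I_m<\infty$ and $I_0\le0$. By Jensen's inequality, $I_m\ge-\log\sum_id_i$. Put $y_m=EZ_m-E\xi_0+D$, which is nonnegative by (6). Then

$$\Delta_m=I_{m-1}-I_m+\beta_m(y_m-y_{m-1}),$$

and this does not depend on $\ell$. Since $\beta_m$ is nondecreasing, summation by parts gives $\sum_{m\le k}\Delta_m\le\log\sum_id_i+\beta_ky_k$. The bound on the sum now follows from (10).

Next, the inequality $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$, with $u=w(x')$ and $v=P_mw(x)$, gives

$$\Delta_m\ge\iint\mu_m(dx)P_m(x,dx')\Big(\sqrt{w(x')}-\sqrt{P_mw(x)}\Big)^2 .$$

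For $x\in B$ we have $P_m(x,\{x\})\ge1/2\ge P_m(x,B')$. Keep only the terms with $x\in B$ and $x'\in B'\cup\{x\}$, and use $u^2+v^2\ge(u-v)^2/2$. This yields

$$\Delta_m\ge\frac12\int_B\int_{B'}\mu_m(dx)P_m(x,dx')\Big(\sqrt{w(x)}-\sqrt{w(x')}\Big)^2 .$$

Now insert (8). The triangle inequality in $L^2(B\times B',\mu_m\otimes\mu_m)$ gives (11). □

The third lemma concerns accepted moves. Given that a move from $(i,z)$ to $j$ is accepted at inverse temperature $\beta$, the increment $y$ of the score has density proportional to $g(v+y)\min(1,e^{\beta y})$, where $v=z+f_j$. Call this law $Q_{v,\beta}$. Its likelihood ratios are monotone, so it is stochastically decreasing in $v$ and increasing in $\beta$.

By (3) and (4), the ratio $g(v+x/h(v))/g(v)$ is at most $e^{-x}$ and tends to $e^{-x}$ as $v\to\infty$. For $r>1$ and $1-r<\alpha<1$, dominated convergence gives

$$\lim_{v\to\infty}\int e^{\alpha h(v)y}\,Q_{v,\,rh(v)}(dy)=\frac{\frac1{1-\alpha}+\frac1{r-1+\alpha}}{1+\frac1{r-1}}=\frac{r-1}{r-1+\alpha(2-r-\alpha)}. \tag{12}$$

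**Lemma 3.3.** Let $1<r<2$, $0<\alpha<2-r$ and $0\le\gamma<1$. Put $W_i=f_i+\hat f_i$, $\kappa=h(\ell)$ and

$$\phi(i,z)=\exp\big(\kappa(\alpha(z-\ell)+\gamma W_i)\big)\ \text{ for }z>\ell,\qquad \phi=0\ \text{ on }F_\ell .$$

There is $q<1$ such that, for all large $\ell$ and all $m$ with $\beta_m\le r\kappa$,

$$E\big[\phi(\zeta_m);\ \text{step $m$ accepted}\mid\zeta_{m-1}=(i,z)\big]\le\begin{cases}q\,R_m(i,z)\,\phi(i,z),&z>\ell,\\ g(\ell)\,e^{\kappa f_i},&z\le\ell.\end{cases}$$

**Proof.** For $j\in S_i$ we have $\hat f_j\le f_i$, hence $W_j\le f_i+f_j=W_i+(f_j-\hat f_i)$.

Case (i): $z>\ell$. For $z'>\ell$, inequality (3) gives

$$g(z'+f_j)\,e^{\kappa\gamma W_j}\le g(z'+\hat f_i)\,e^{\kappa\gamma W_i}\,e^{-\kappa(1-\gamma)(f_j-\hat f_i)} .$$

Let $p$ be the number of cheapest neighbors of $i$, and let $a(z')=\min(1,e^{\beta_m(z'-z)})$. The expectation in question is at most

$$\frac{p+o(1)}{d_i}\,\phi(i,z)\int g(z'+\hat f_i)\,a(z')\,e^{\alpha\kappa(z'-z)}\,dz' .$$

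On the other hand, $R_m(i,z)\ge(p/d_i)\int g(z'+\hat f_i)a(z')\,dz'$. By stochastic monotonicity, the ratio of the expectation to $R_m(i,z)\phi(i,z)$ is at most $(1+o(1))\int e^{\alpha\kappa y}Q_{\ell,r\kappa}(dy)$. By (12), this has a limit smaller than one.

Case (ii): $z\le\ell$. By (3), the expectation is at most

$$\max_{j\in S_i}\frac{g(\ell)\,e^{\kappa(W_j-f_j)}}{(1-\alpha)\kappa},$$

which is at most $g(\ell)e^{\kappa f_i}$ for large $\ell$. □

We can now prove the convergence theorem. Its hypothesis on the schedule is:

> **(C)** For every $\theta>1$ and all sufficiently large $b$, $\quad\#\{k\ge1:\ b\le\beta_k\le\theta b\}\ge T(b)$.

By (5), multiplying $T$ by a positive constant does not change this condition.

**Theorem 3.1.** If the schedule satisfies (C), then for every instance, every initial solution and every $i\in S$,

$$P(X_k=i)\le\exp\big(-\beta_k(f_i-o(1))\big).$$

In particular, $P(X_k\in S_{opt})\to1$.

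**Proof.** *Step 1: a bound for a unit interval of scores.* Put $K=12D$ and $\kappa=h(\ell)$. We claim that, as $\ell\to\infty$ and uniformly over $k$ with $\beta_k\le3\kappa/2$,

$$P(X_k=i,\ \ell+K<Z_k\le\ell+K+1)\lesssim\exp\big(-\kappa f_i+(K+1)(\beta_k-\kappa)^+\big). \tag{13}$$

Write $\mu_m=\mu_m^\ell$. For $m\le k$ and all $j,j'\in S$,

$$\mu_m(B(j,\ell))\ge\frac{g(\ell+f_j)}{5\kappa},\qquad \mu_m(H(j,\ell))\lesssim e^{D\kappa}\mu_m(B(j',\ell)).$$

The first bound comes from integrating over $[\ell-1/\kappa,\ell]$. For the second, note that the mass below $\bar z$ is at most a constant times the mass of $[\bar z,\bar z+1]$, and that $g(z+f_j)/g(z+f_{j'})\le e^{Dh(\ell+D)}$ on $[\bar z,\ell]$.

Given $j$, choose a walk $j,i_1,\dots,i_p$ with $p\ge1$ and $i_p\in S_{opt}$. Apply (11) to consecutive members of the sequence $H(j,\ell),B(i_1,\ell),\dots,B(i_p,\ell)$. Since $w_m(B(i_p,\ell))\le5\kappa/g(\ell)$, we get

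$$w_m(H(j,\ell))\le A+\frac{\text{const}\cdot\Delta_m}{\min_{j'}\mu_m(B(j',\ell))^2},\qquad A=\frac{10\kappa}{g(\ell)}.$$

For this $A$, the numbers in Lemma 3.1(a) satisfy $x_{jm}\lesssim\Delta_me^{2D\kappa}/g(\ell)$.

Use Lemma 3.3 with $r=3/2$, $\alpha=1/3$ and $\gamma=0$. It gives $P_m\phi\le\phi$ on $F_\ell^c$ and $P_m\phi\le g(\ell)e^{D\kappa}$ on $F_\ell$. Together with Lemma 3.2, this shows

$$\int\phi\,d\nu_k\le g(\ell)e^{D\kappa}\sum_{m\le k}\sum_jx_{jm}\lesssim e^{3D\kappa}.$$

So $\nu_k$ gives mass $\lesssim e^{(3D-K/3)\kappa}=e^{-D\kappa}$ to the scores above $\ell+K$. By (3), the contribution of $A\mu_k$ is also bounded by the right-hand side of (13). This proves (13).

*Step 2: the score is not too low.* Fix $\theta>1$ and write $\beta=\beta_k$. We claim that

$$P\big(Z_k\le h^{-1}(\beta/\theta^4)\big)\le e^{-\omega(\beta)}. \tag{14}$$

Put $b=\beta/\theta^2$, $\ell'=h^{-1}(b/\theta)$ and $\ell=h^{-1}(b/\theta^2)$. The steps $m$ with $b\le\beta_m\le\theta b$ form an interval $J$ that lies before $k$. By (C), $|J|\ge T(b)$. Let $\tau$ be the first $m\in J$ with $Z_m>\ell'$. By (6), (4) and (5), the probability that there is no such $m$ is at most

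$$\exp\big(-T(b)G(\ell'+D)\big)=\exp(-e^{\omega(\beta)}).$$

On $\{\tau=m\}$, the law of $\zeta_m$ is at most $A_m\mu_m^{\ell'}$, with the following constants. For the first element of $J$, (9) allows $A_m=e\beta/g(\ell'+D)$. For later elements, the score has just crossed $\ell'$ by a move that is accepted with certainty. Given $X_m=j$, it therefore has density $g(z+f_j)/G(\ell'+f_j)$ on $(\ell',\infty)$, and we can take $A_m=P(\tau=m)/G(\ell'+D)$. Thus $\sum_mA_m\le e^{O(\beta)}/g(\ell')$.

The measure $\mu_m^{\ell'}$ is a multiple of $\mu_m^\ell$. Lemma 3.1(b) at level $\ell$, followed by (3), gives for large $k$

$$P(\tau=m,\ Z_k\le\ell)\le A_m\,\mu_m^{\ell'}(F_\ell)\le A_m\,g(\ell')\,e^{-(b-b/\theta)(\ell'-\ell)}.$$

Since $\ell'-\ell\to\infty$, summation over $m$ proves (14).

*Step 3: conclusion.* Let $\theta^4<3/2$. By (10) and (14), only scores between $h^{-1}(\beta/\theta^4)$ and $h^{-1}(\theta\beta)$ matter. By (5), this range is covered by $e^{o(\beta)}$ unit intervals. To each of them (13) applies, with $\theta^{-4}-o(1)\le\kappa/\beta\le\theta+o(1)$. Hence

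$$\limsup_{k\to\infty}\ \beta_k^{-1}\log P(X_k=i)\le-\theta^{-4}f_i+(K+1)(1-\theta^{-4}).$$

Let $\theta\downarrow1$. □

**Remark 1.** The noise level need not be known. For example, $c_k=(\log(k+1))^{-1/3}$ satisfies (C) for normal noise of every variance.

## 4 Behavior in the Case of Fast Cooling

For $1<r<2$, define

$$U_i=f_i+(r-1)\hat f_i,\qquad U^*=\min_iU_i,\qquad S^{(r)}=\{i:U_i=U^*\}.$$

The function $U$ arises as follows. In $t$ steps, the noise reaches about the level $L$ with $g(L)=1/t$. A score at $i$ therefore survives for $t$ steps once it exceeds $L-\hat f_i$. Below this threshold the chain has time to equilibrate. At inverse temperature $rh(L)$, the equilibrium mass of $H(i,L-\hat f_i)$ is roughly proportional to $e^{-h(L)U_i}$. The next lemma makes this precise, in a form that also applies after a sudden drop in temperature.

**Lemma 4.1.** Let $1<r<2$. Consider a sequence of pairs of times $k_1<k$ with $t=k-k_1\to\infty$. Put $\kappa=\beta^*(t)$ and $L=h^{-1}(\kappa)$, so that $g(L)=1/t$. Suppose that $\beta_k\le(r+o(1))\kappa$ and that, for every fixed $K>0$,

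$$P(Z_{k_1}>L-K)\to0,\qquad \beta_{k_1+\lceil1/g(L-K)\rceil}\ge(r-o(1))\kappa .$$

Then $P(X_k\in S^{(r)})\to1$ along the sequence.

**Proof.** Fix $K$ larger than $D+1$, $2D/(2-r)$ and $(U^*+1)/(r-1)$. Put

$$\ell=L-K,\qquad k_0=k_1+\lceil1/g(\ell-1)\rceil,\qquad \Omega_0=\{Z_{k_0}\le\ell\}.$$

By (4) and (6), $k-k_0\sim t$ and $P(\Omega_0)\to1$. Throughout the window $k_0\le m\le k$, we have $\beta_m=(r+o(1))\kappa$.

Write $\mu_m=\mu_m^L$. By (3) and (4), uniformly in the window and for bounded $x$,

$$\mu_m(H(i,L+x))\approx\mu_m(B(i,L+x))\approx t^{-1}e^{\kappa((r-1)x-f_i)}. \tag{15}$$

The same estimate holds for the density of $\mu_m$ at $(i,L+x)$.

*Step 1: the time spent below $\ell$.* Choose $a\in S^{(r)}$ and a cheapest neighbor $a'$ of $a$. We connect $H(j,\ell)$ to $B(a,L-\hat f_a)$ by a sequence of $O(\kappa)$ sets. The first part consists of the sets $B(\cdot,\ell)$ along a walk of positive length from $j$ to $a$. The second part alternates between sets $B(a',\cdot)$ and $B(a,\cdot)$, raising the level by at most $1/\kappa$ each time.

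For a link between solutions $i$ and $i'$ at level $L+x$, (15) shows that the right-hand side of (11) is

$$\approx\Delta_m\,t^2\exp\big(\kappa((2-r)x+f_i+f_{i'})\big).$$

In the first part, $x=-K$ and the exponent is negative. In the second part, $x\le-\hat f_a$ and $f_i+f_{i'}=f_a+\hat f_a$, so the exponent is at most $\kappa U^*$. The last set has measure $\approx t^{-1}e^{-\kappa U^*}$, and its probability is at most one. Therefore

$$w_m(H(j,\ell))\lesssim(t+t^2\Delta_m)\,e^{\kappa U^*}.$$

Sum over $k_0<m\le k$, using Lemma 3.2 and (15). With $s_{jm}=\rho_{m-1}(H(j,\ell))$, this gives

$$\sum_ms_{jm}\lesssim t\exp\big(\kappa(U^*-(r-1)K-f_j)\big). \tag{16}$$

*Step 2: the number of arrivals above $\ell$.* Fix $0<\alpha<2-r$ and $0\le\gamma<1$. Since $h(\ell)\sim\kappa$, Lemma 3.3 applies throughout the window, with $r$ replaced by a slightly larger number.

Let $\Sigma_{in}$ and $\Sigma_{out}$ be the expected sums, on $\Omega_0$, of $\phi(\zeta_m)$ and of $\phi(\zeta_{m-1})$ over the accepted steps $k_0<m\le k$. Both are finite by (3), and $\Sigma_{in}-\Sigma_{out}=E[\phi(\zeta_k);\Omega_0]\ge0$. Lemma 3.3 gives

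$$\Sigma_{in}\le q\,\Sigma_{out}+g(\ell)\sum_{m,j}s_{jm}e^{h(\ell)f_j}.$$

With (16), it follows that $\Sigma_{in}\lesssim\exp(\kappa(U^*+(2-r)K))$.

For $-K\le x\le0$, let $N(i,x)$ be the expected number, on $\Omega_0$, of accepted moves into $\{i\}\times(L+x,\infty)$ during the window. Each such move contributes at least $\exp(h(\ell)(\alpha(x+K)+\gamma W_i))$ to the first sum. We may take $\alpha$ arbitrarily close to $2-r$ and $\gamma$ arbitrarily close to $1$. Since $W_i=U_i+(2-r)\hat f_i$, we obtain, uniformly in $x$,

$$N(i,x)\lesssim\exp\big(\kappa(U^*-U_i-(2-r)(x+\hat f_i))\big). \tag{17}$$

*Step 3: deep and shallow points.* Fix $\eta\in(0,1)$ with $\eta<U_i-U^*$ for all $i\notin S^{(r)}$. Call $(i,z)$ *deep* if $z>L-\hat f_i-\eta$, and *shallow* otherwise. By (17), with probability tending to one, no deep point with $i\notin S^{(r)}$ is visited during the window.

By (16), the expected time spent in $F_\ell$ is $o(t)$. Cover the remaining shallow points by $O(\kappa)$ sets

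$$\{i\}\times(L+x,\,L+x+1/\kappa],\qquad -K\le x\le-\hat f_i-\eta .$$

After an arrival in such a set, the mean waiting time for the next accepted move is at most $d_i/G(L+x+1/\kappa+\hat f_i)\approx te^{\kappa(x+\hat f_i)}$. By (17), the expected time spent in the set, on $\Omega_0$, is $\lesssim te^{-\kappa(r-1)\eta}$. Hence there is a deterministic $m\in[k_0,k)$ such that $P(\zeta_m\text{ is shallow})\to0$.

*Step 4: from time $m$ to time $k$.* We have $P(Z_m>L+1)\le P(\Omega_0^c)+tG(L+1)\to0$. So $\rho_m(\Gamma)\to1$, where $\Gamma$ is the set of deep points $(i,z)$ with $i\in S^{(r)}$ and $z\le L+1$. By Lemma 3.1(c), the density of $\rho_m$ on $\Gamma$ is $\lesssim1$. Comparison with (15) gives

$$\rho_m|_\Gamma\le A\mu_m,\qquad A\approx t\,e^{\kappa(U^*+(r-1)\eta)}.$$

Apply Lemma 3.1(b) at level $\ell$. The killed mass is at most

$$A\mu_m(F_\ell)\lesssim e^{\kappa(U^*+(r-1)(\eta-K))},$$

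which tends to zero by the choice of $K$. The surviving law at time $k$ is at most $Ae^{(\beta_k-\beta_m)K}\mu_k$. By (15), it gives mass $\lesssim e^{\kappa(U^*-U_i)}$ to the shallow points at $i$. For $i\notin S^{(r)}$ this tends to zero, and the deep points at such $i$ were excluded in Step 3. □

We now turn to schedules that stay colder than the critical one. Suppose that

$$\liminf_{k\to\infty}\beta_k/\beta^*(k)>r>1. \tag{18}$$

For integers $n$, let $\tau_n=\min\{k:Z_k>n\}$. Almost surely, these times are finite and tend to infinity. Let $\mathcal G_n$ be generated by $\tau_n$, by $X_{\tau_n}$ and by the path before $\tau_n$. These $\sigma$-fields increase with $n$. Given $\mathcal G_n$, with $X_{\tau_n}=i$, the score $Z_{\tau_n}$ has density $g(z+f_i)/G(n+f_i)$ on $(n,\infty)$.

Call the level $n$ *late* if $\tau_n\ge1/g(n-1)$. If $n$ is large and late, then (18) and (4) give

$$\beta_{\tau_n}\ge r\,h(n+1+D). \tag{19}$$

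By (6), the probability that $n$ is not late is at most $(1+1/g(n-1))G(n)$, which is summable.

We also need a conditional version. For nonempty $C\subseteq S$, the event

$$E_{n_0}=\{X_{\tau_{n_0}}\in C,\ n_0\text{ is late}\}\in\mathcal G_{n_0}$$

has positive probability, because $g>0$ and the graph is connected. Given this event, a level $n>n_0$ can fail to be late in two ways only. Either $Z_{\tau_{n_0}}>n$, or one of the next $\lfloor1/g(n-1)\rfloor$ variables $\xi_m$ exceeds $n$. By (3), therefore,

$$P(\text{some }n\ge n_0\text{ is not late}\mid E_{n_0})\le\sum_{n>n_0}\big(e^{-(n-n_0)h(n_0)}+e^{-h(n-1)}\big)\to0\quad(n_0\to\infty). \tag{20}$$

Let $\mathcal I_M$ denote the instance on the path $1-2-3-4$ with costs $(0,M,1,1)$.

**Lemma 4.2.** Assume (18) and $(r-1)(M-4)\ge2$. Then on $\mathcal I_M$, for every initial solution,

$$\liminf_{k\to\infty}P(X_k\in\{3,4\})>0 .$$

**Proof.** Let $C=\{3,4\}$. Condition on $\mathcal G_n$, and assume that $n$ is large and late and that $X_{\tau_n}\in C$. Write

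$$\tau=\tau_n,\qquad\kappa=h(n),\qquad\ell=n+4-M,\qquad s=\lceil1/g(n+3)\rceil .$$

By (19), the conditional law of $\zeta_\tau$ is at most $A\mu_\tau^\ell$, where $A=e^{-r\kappa(M-4)}/G(n+1)$. By (3) and (19), $\mu_m^\ell(H(i,\ell))\le g(\ell+f_i)$ for all $m\ge\tau$. Moreover,

$$Ag(\ell)\approx e^{\kappa(1-(r-1)(M-4))}\le e^{-\kappa}.$$

Kill the chain as in Lemma 3.1(b). During the $s$ steps after $\tau$, consider the following three events.

- The chain is killed. This has probability at most $A\mu_\tau^\ell(F_\ell)\lesssim e^{-\kappa}$.
- Some $\xi_m$ exceeds $n+4$. This has probability at most $sG(n+4)\lesssim e^{-\kappa}$.
- The surviving chain moves from $H(2,\ell)$ to $\{1\}\times(\ell,\infty)$. This has probability at most $sA\,g(n+4)\,G(\ell)\lesssim e^{-2\kappa}$.

Outside these events, neither solution $2$ nor solution $1$ is entered with a score above $\ell$. At each time, the surviving chain is in $F_\ell$ with probability $\lesssim e^{-\kappa}$. Hence $P(X_m\notin C\mid\mathcal G_n)\lesssim e^{-\kappa}$, uniformly for $\tau\le m\le\tau+s$.

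By Markov's inequality, at least half of the $s$ steps start in $C$, except with probability $\lesssim e^{-\kappa}$. Each such step proposes a score above $n+1$ with conditional probability at least $G(n+2)/2$, and $sG(n+2)\approx e^\kappa$. So, except with probability $\lesssim e^{-\kappa}$, we have $\tau_{n+1}\le\tau+s$ and $X_{\tau_{n+1}}\in C$.

Consequently, for every $k$, the event

$$\{X_{\tau_{n+1}}\notin C\}\cup\{\tau_n\le k<\tau_{n+1},\ X_k\notin C\}$$

has conditional probability at most $e^{-h(n)/2}$. Sum over $n\ge n_0$ and use (20). For large $n_0$ and all $k$, we get $P(X_k\notin C,\ \tau_{n_0}\le k\mid E_{n_0})\le1/2$. Thus $\liminf P(X_k\in C)\ge P(E_{n_0})/2$. □

Together, the two lemmata show that (C) cannot be weakened. This is our main result.

**Theorem 4.1.** Let the noise be as in Section 2, and let $0<\beta_1\le\beta_2\le\dots\to\infty$. Then $P(X_k\in S_{opt})\to1$ holds for every instance and every initial solution if and only if (C) holds. If (C) fails, there is an instance with four solutions on which convergence fails from every initial solution.

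**Proof.** Sufficiency is Theorem 3.1. If $\liminf\beta_k/\beta^*(k)>1$, Lemma 4.2 provides an instance on which convergence fails. So assume that $\liminf\beta_k/\beta^*(k)\le1$ and that (C) fails.

There are $\theta>1$ and $b_n\to\infty$ such that fewer than $T(b_n)$ steps have $\beta_k\in[b_n,\theta b_n]$. Fix $1<r<\min(2,\theta)$ and $1<\theta'<\theta/r$. Let $m_n$ be the last step with $\beta_{m_n}\le\theta b_n$.

By (10), at the last step with $\beta_k<b_n$ the score is at most $h^{-1}(\theta'b_n)$, with probability tending to one. Fewer than $T(b_n)$ further steps lead to $m_n$, and $T(b_n)G(h^{-1}(b_n))\le1/b_n$. By (6),

$$P\big(Z_{m_n}>h^{-1}(\theta'b_n)\big)\to0 .$$

Let $t_n$ be the smallest $t\ge1$ with $\beta_{m_n+t}\le r\beta^*(t)$. It exists because $\liminf\beta_k/\beta^*(k)\le1$ and $\beta^*(k-m_n)\sim\beta^*(k)$ for fixed $n$. Since $\beta^*(t_n)>\theta b_n/r$, we have $t_n\to\infty$. By (5),

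$$h^{-1}(\beta^*(t_n))-h^{-1}(\theta'b_n)\to\infty .$$

By minimality, $\beta_{m_n+s}>r\beta^*(s)$ for $1\le s<t_n$. In the notation of Lemma 4.1, we also have $\beta^*(\lceil1/g(L-K)\rceil)\ge h(L-K)\sim\kappa$. So all hypotheses of that lemma hold with $k_1=m_n$ and $k=m_n+t_n$.

On $\mathcal I_M$ with $(r-1)M>r$, we have $U=((r-1)M,\,M,\,r,\,r)$ and $S^{(r)}=\{3,4\}$. Hence $P(X_{m_n+t_n}\in S_{opt})\to0$. □

For schedules proportional to the critical one, we can describe the behavior on each individual instance.

**Theorem 4.2.** Let the noise and the schedule be as in Section 2. For every instance and every initial solution, the following hold.

(a) If $\beta_k/\beta^*(k)\to r\in(0,1]$, then $P(X_k\in S_{opt})\to1$.

(b) If $\beta_k/\beta^*(k)\to r\in(1,2)$, then $P(X_k\in S^{(r)})\to1$.

(c) If $\liminf\beta_k/\beta^*(k)>2$, then almost surely all but finitely many accepted moves lead to a cheapest neighbor. If each of two solutions is the unique cheapest neighbor of the other, then with positive probability the chain eventually stays in this pair forever.

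**Proof.** (a) For large $b$, every $k$ between $T(\theta^{1/3}b/r)$ and $T(\theta^{2/3}b/r)$ has $\beta_k\in[b,\theta b]$. By (5), condition (C) holds.

(b) Apply Lemma 4.1 with $k_1=0$.

(c) We may assume that $f$ is not constant. Let $\delta'$ be the smallest positive difference between two values of $f$. Choose $r>2$ such that (18) holds, and let $0<\alpha<r-2$.

Condition on $\mathcal G_n$, with $n$ large and late, and put $v=n+1+D$ and $\kappa=h(v)$. Let $Y_0=Z_{\tau_n}$, and let $Y_1,Y_2,\dots$ be the scores after the subsequent accepted moves. Let $N$ be the number of accepted moves in $(\tau_n,\tau_{n+1}]$.

For $l<N$ we have $Y_l\le n+1$. By (19), the conditional law of $Y_{l+1}-Y_l$ then stochastically dominates $Q_{v,r\kappa}$. By (12), with $-\alpha$ in place of $\alpha$, there is a constant $q<1$ such that

$$q^{-\min(l,N)}\exp\big(-\alpha\kappa(Y_{\min(l,N)}-n)\big)\qquad(l=0,1,\dots)$$

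is a supermartingale. Its initial value is at most one. Hence $P(N>l\mid\mathcal G_n)\le q^le^{\alpha\kappa}$, so that $E[N\mid\mathcal G_n]=O(\kappa)$. By the maximal inequality, the score falls below $n-1$ during $(\tau_n,\tau_{n+1}]$ with probability at most $e^{-\alpha\kappa}$.

By (3), each accepted move has conditional probability at most $|S|e^{-\delta'h(n-1)}$ of ending above $n-1$ at a neighbor that is not cheapest. Thus some move in $(\tau_n,\tau_{n+1}]$ leads to a neighbor that is not cheapest with probability at most $e^{-ch(n)}$, for a constant $c>0$.

Almost surely, all large levels are late, so the Borel–Cantelli lemma gives the first assertion. For the second, let $C$ be the given pair, condition on $E_{n_0}$ with large $n_0$, and use (20). □

**Remark 2.** Take standard normal noise, the costs $(0,4,1,1)$ on a path, and $\beta_k\sim r\sqrt{2\log k}$. The probability of the optimal solution tends to one for $0<r<4/3$. It tends to zero for $4/3<r<2$, even if the algorithm is started at that solution.

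**Remark 3.** Unlike Hajek's condition, (C) is not preserved when temperatures are raised. It forces $c_{k+1}/c_k\to1$. A schedule that lowers the temperature by a fixed factor from stage to stage therefore violates (C), however long the stages are. The classical schedules $c_k=d/\log(k+1)$ fall under Theorem 4.2(c) for every $d>0$, because (2) implies $h=o(V)$ and hence $\beta^*(k)=o(\log k)$.

## 5 Comparison with Other Acceptance Rules

One may ask whether a different acceptance rule could make better use of the same data. We keep the proposal mechanism, with one observation of the proposed solution per step. Call a rule *value-based* if its decision in step $k$ depends only on $k$, the values observed so far, its earlier decisions, and independent random numbers. Such a rule may know the noise distribution and may have unlimited memory, but it does not see the names of the solutions.

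**Theorem 5.1.** Let the noise be as in Section 2, and let $\delta>0$.

(a) If the schedule satisfies $\beta_k\sim\beta^*(k)$, then on every instance whose smallest positive cost is $\delta$,

$$P(X_k\notin S_{opt})\le\exp\big(-(1-o(1))\,\delta\,\beta^*(k)\big).$$

(b) On the path $1-2-3$ with costs $(0,\delta,\delta)$ and $X_0=2$, every value-based rule satisfies

$$P(X_k\notin S_{opt})\ge\exp\big(-(1+o(1))\,\delta\,\beta^*(k)\big).$$

**Proof.** Part (a) follows from Theorem 3.1, since (C) was verified in the proof of Theorem 4.2(a).

For (b), decompose the events $\{X_k=1\}$ and $\{X_k=3\}$ according to the last accepted step $m\le k$, which starts from solution $2$. Condition on the history before step $m$ and on the score $z$ proposed in that step. The probability of accepting step $m$ and rejecting steps $m+1,\dots,k$ is the same for both ends of the path, because all these later steps propose solution $2$. Hence there is a function $0\le u\le k$ such that

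$$P(X_k=1,Z_k\in dz)=u(z)g(z)\,dz,\qquad P(X_k=3,Z_k\in dz)=u(z)g(z+\delta)\,dz .$$

We may assume $P(X_k=1)\ge1/2$. Let $L=h^{-1}(\beta^*(k))$. Since $kG(L)\le1/h(L)\to0$, we have $\int_{-\infty}^Lu(z)g(z)\,dz\ge1/4$ for large $k$. For $z\le L$, convexity gives $g(z+\delta)\ge g(z)e^{-\delta h(L+\delta)}$. Thus $P(X_k=3)\ge\frac14e^{-\delta h(L+\delta)}$, and $h(L+\delta)\sim\beta^*(k)$. □

**Remark 4.** Some restriction on the tail of the noise is indispensable. If $h$ is bounded above, as for logistic noise, the same argument gives $P(X_k=3)\ge e^{-\delta\sup h}P(X_k=1)$. In that case no value-based rule converges on this instance.

## 6 Conclusion

For identically distributed noise of the class considered here, Simulated Annealing converges with one observation per step and one stored number. The schedules that work on all instances are exactly those satisfying (C). The critical temperature is $1/\beta^*(k)$, which is asymptotically $\sigma/\sqrt{2\log k}$ for normal noise. Moderately faster cooling changes the function that is being minimized, and much faster cooling reduces the algorithm to moves toward cheapest neighbors.

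These results have two main limitations. First, the optimal error bound of Theorem 5.1 decays more slowly than any power of $k$, so repeated observation remains useful when high confidence is required. Second, the noise distribution must be the same at all solutions. For normal noise with variances $\sigma_i^2$, the invariant weight of $i$ becomes $d_i\exp(-\beta f_i+\beta^2\sigma_i^2/2)$, which favors the noisiest solutions at low temperature.

We have not determined the limit behavior on a given instance at the second transition point $r=2$. Finite-time bounds with explicit dependence on the size of the instance also remain open.
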